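# Planning What to Communicate about an Uncontrolled Observable Process: Tight Bounds under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, You and Zhang gave quasi-polynomial algorithms for several learning-to-communicate (LTC) problems with quasi-classical information structures. We ask how much of this cost comes from optimizing communication. We work in their model with an uncontrolled $\gamma$-observable state, additive rewards, common-information-based communication strategies, and baseline sharing with delay $d$. For instances of size $N$, fixed $\gamma\in(0,1)$, a fixed number $n\ge2$ of agents and $2\le d\le\log N$, we lower the planning time from $N^{O(d+\log N)}$ to $N^{O(d+\log\log N)}$. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to a constant factor. The matching lower bound uses event-triggered transmissions. If the choice of which observations to send cannot depend on their values, planning is polynomial for fixed $n$ and $d$. Under the same hypothesis, the degree must then grow at least like $\log n$, already at $d=2$. The lower bounds also apply to the running time of learning.

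## I. Introduction

In learning-to-communicate (LTC), a team optimizes both what its members do and what they tell each other. Liu, You and Zhang [1] formalized the problem through information structures and solved eight families of quasi-classical (QC) instances in quasi-polynomial time. Can these running times be improved?

When actions steer the state, there is an inherited obstacle. Even single-agent planning in an observable POMDP of size $N$ needs time $N^{\Omega(\log N)}$ under the Exponential Time Hypothesis [2]. That bound says nothing about communication.

Example 4 of [1] isolates communication. The state is uncontrolled, rewards are additive across agents, and every observation becomes public after $d$ steps. If additional sharing is switched off, each agent acts optimally by running a Bayes filter. The only remaining question is which observations to release early, and each such decision stops affecting anyone's information within $d$ steps. The algorithm of [1] takes time $N^{O(d+\log N)}$ here, although one might expect polynomial time for constant $d$. We show that the answer lies strictly between the two.

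**Contributions.** Fix the observability parameter $\gamma\in(0,1)$. All lower bounds assume the randomized Exponential Time Hypothesis (rETH).

(i) With two agents and event-triggered transmissions, planning requires time $N^{\Omega(d+\log\log N)}$ for $2\le d\le\log N$, where $d$ is constant or grows regularly with $N$. For fixed $d\ge2$ and a large fixed number $M$ of communication actions, it requires time $N^{\Omega(\log\log M)}$.

(ii) Suppose each agent may release any subset of her private observations at a fixed price per observation. For $d=2$ and every large fixed number $n$ of agents, planning requires time $N^{\Omega(\log n)}$.

(iii) For $d\le\log N$, we give a randomized planner with running time $N^{O(nd+\log\log 4M)}$. For fixed $n$ it matches both bounds in (i). In the setting of (ii) it is polynomial for fixed $n$ and $d$.

### I.A Related Work

**Complexity of communication design.** Decentralized planning with costly communication is NEXP-hard in general [3, 4], and finding short protocols with perfect utility is NP-hard [5]. Each hardness result of [1] drops one of that paper's structural assumptions. Our instances satisfy all of them, so they limit the positive results themselves.

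**Planning under observability.** Golowich, Moitra and Rohatgi [2] proved the filter stability theorem that we use. Their planner was extended to information sharing in [6] and to LTC in [1], using the common-information approach [7]. Dobson, Jog and Shiu [8] recently weakened observability to decodability. These planners enumerate observation windows of logarithmic length, which ours avoids. From the lower bounds of [9, 2] we borrow the hidden random test and the channel that reveals the state with probability $\gamma$.

**Interactive proofs and multilevel sampling.** Our main reduction runs the sum-check protocol [10]. Proof systems have been used before to prove hardness of stochastic optimization [11]. Our estimator is a finite-depth, vector-valued form of the recursion of Beck, Jentzen, Kleinberg and Kruse [12], which builds on multilevel Monte Carlo [13]. Reusing samples through likelihood ratios goes back to [14, 15]. What we add is a way to enforce a prover's commitments using short-lived information alone, and a way to share samples between communication actions that reveal different things.

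## II. Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$. Logarithms are in base 2, and $\langle\cdot,\cdot\rangle$ is the inner product modulo 2.

### II.A LTC with an Uncontrolled State

We recall [1, Example 4]. There are $n$ agents and $H$ steps. The state $s_h\in\mathcal S$ is a Markov chain with time-dependent transitions that ignore all actions. The joint observation is $o_h=(o_{1,h},\dots,o_{n,h})\sim\mathbb O_h(\cdot\mid s_h)$. We call the pair $(i,t)$ an *item*, with *value* $o_{i,t}$. An item is *pending* from the time it is observed until it is shared. Step $h$ proceeds as follows.

1. Each agent $i$ observes $o_{i,h}$. Baseline sharing adds $o_{h-d}$ to the common information.
2. A joint communication action $m_h\in\mathcal M_h=\prod_i\mathcal M_{i,h}$ is chosen as a function of the common information.
3. Let $p_{i,h}$ be agent $i$'s pending items with their values. She broadcasts $m_{i,h}$ and a subcollection $\phi_{i,h}(p_{i,h},m_{i,h})$ of $p_{i,h}$. The joint message $z_h$ becomes common information and costs $\mathcal K_h(z_h)\in[0,1]$.
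4. Each agent chooses $a_{i,h}$ from the common information and her pending items. The team earns $\sum_i\mathcal R_{i,h}(s_h,a_{i,h})\in[0,1]$.

Control actions and rewards do not enter anyone's information. The value of a strategy is its expected total reward minus cost. It is *$\epsilon$-team-optimal* if its value is within $\epsilon$ of the maximum.

We call $\mathcal M_h$ the *menu* and set $M=\max_h|\mathcal M_h|$. As in [1], $\phi_{i,h}$ may depend on realized values. This allows *event triggers*, such as "send the current observation if it lies in the set indexed by $m_{i,h}$." Menus are *plain* if each agent may select any subset of her pending items, which is then sent whatever its values are. Plain menus have $M\le2^{nd}$.

This information structure is strictly QC [1]. The remaining assumptions of [1] are as follows.

**Assumption II.1 ($\gamma$-observability).** For all $h$ and all state distributions $b,b'$, we have $\|\mathbb O_h^\top(b-b')\|_1\ge\gamma\|b-b'\|_1$.

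**Assumption II.2 (Non-degenerate emissions).** For all $h$ and $i$, the joint emission of the agents other than $i$ is injective on state distributions.

Our hard instances satisfy both assumptions. Our planner needs only the first.

### II.B Computational Model

An instance has *size* $N$ if $N$ bounds each of the following:

- the horizon and the numbers of states, joint observations, joint actions and joint communication actions;
- the bit length of each numerical entry;
- the sizes of circuits computing $\phi_{i,h}$ and $\mathcal K_h$.

A *planner with running time $T$* outputs, within time $T$, a program that computes each decision from the permitted information within time $T$. This strategy must be $\epsilon$-team-optimal with probability at least $2/3$. The lookup tables of [1] are a special case.

Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs at most three times. By sparsification [16] and variable splitting, rETH is equivalent to the following statement.

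**Hypothesis II.3 (rETH).** For some $c_0>0$, no bounded-error randomized algorithm decides satisfiability of sparse formulas with $u$ variables in time $O(2^{c_0u})$.

An integer-valued delay function $d(\cdot)$ is *admissible* if it is computable in time $\mathrm{poly}(N)$ and, for all large $N$,
$$2\le d(N)\le\log N,\qquad d(2N)\le d(N)+1.$$
Examples are every constant $d\ge2$, $\lceil\log\log N\rceil$ and $\lfloor\log N\rfloor$.

## III. Hardness from Communication Alone

In this section $\gamma\in(0,1)$ is a fixed rational, $\epsilon=1$, and all instances satisfy Assumptions II.1 and II.2. Proofs are in Appendix A.

**Definition III.1.** A random instance of size $N$, together with a target $J^*$, *encodes* a formula $\Phi$ if it can be generated in time $\mathrm{poly}(N)$ and the following hold.

- If $\Phi$ is unsatisfiable, every strategy has value at most $J^*-3$.
- If $\Phi$ is satisfiable, then with probability at least $1/N$ some strategy has value $J^*$.

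In the next three lemmas, $\Phi$ is a sparse formula with at most $kL$ variables, and $C_1\ge1$ is an integer depending only on $\gamma$.

**Lemma III.2 (Short delays).** If $d\ge2$ and $L\ge\max(64^k,kd)$, then $\Phi$ is encoded by a two-agent instance of size $2^{C_1L}$ with delay $d$, zero communication cost and $M\le2^{64^k}$.

The difficulty is that the state cannot remember any decision, so we store decisions in what an agent knows. A sensor observes a random key, and the chosen trigger reveals one parity of it. For two steps, the other agent can prove which trigger was chosen by announcing that parity. Two steps suffice for sum-check, because each message is compared only with its neighbors.

**Lemma III.3 (Long delays).** If $L\le k$ and $L<d$, then $\Phi$ is encoded by a two-agent instance of size $2^{C_1k}$ with delay $d$ and zero communication cost.

Here the keys stay secret long enough to hold an entire assignment. The two lemmas give our main lower bound.

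**Theorem III.4 (Two agents).** Assume rETH. There is $c>0$ such that the following hold for two-agent instances with event triggers and zero communication cost.

(a) For every admissible $d(\cdot)$, no planner handles all instances of size $N$ and delay $d(N)$ in time $O(N^{c(d(N)+\log\log N)})$.

(b) For every fixed $d\ge2$ and every sufficiently large fixed $M$, no planner handles all instances with delay $d$ and menus of size at most $M$ in time $O(N^{c\log\log M})$.

Event triggers are not needed to rule out polynomial time. If the key is spread over many sensors, the set of sensors that speak can replace the trigger.

**Lemma III.5 (Plain menus).** If $64^k+2\le n\le L$, then $\Phi$ is encoded by an $n$-agent instance of size $2^{C_1L}$ with delay 2, plain menus and a fixed price per released item.

**Theorem III.6 (Many agents).** Assume rETH, and consider instances with delay 2, plain menus and a fixed price per released item. There is $c>0$ such that, for every sufficiently large fixed $n$, no planner runs in time $O(N^{c\log n})$. If all $n\le\log N$ are allowed, no planner runs in time $O(N^{c\log\log N})$.

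A planner can simulate the environment for a learner. Both theorems therefore also bound the running time of learning.

## IV. Planning with the Optimal Exponent

The planner looks $O(\log N)$ steps ahead in a small random tree, and one tree serves every belief and every communication action. Proofs are in Appendix B.

### IV.A A Belief Recursion

A *belief* $\beta$ at step $h$ consists of the pending set $P$ just before additional sharing, together with a joint law of $s_h$ and the values of $P$. The *outcome* $y$ of the step consists of the released set $J\subseteq P$, its values, and the values of the pending items of step $h-d+1$. Baseline sharing reveals the latter at the start of step $h+1$. Write $\beta^{m,y}$ for the Bayes update, and set
$$\rho_h(\beta,m)=-\mathbb E\,\mathcal K_h(z_h)+\sum_i\mathbb E\max_{a_i}\mathbb E[\mathcal R_{i,h}(s_h,a_i)\mid z_h,p_{i,h}]\in[-1,1].$$

**Lemma IV.1.** The optimal value from belief $\beta$ satisfies $V_{H+1}=0$ and
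$$V_h(\beta)=\max_m\Big\{\rho_h(\beta,m)+\sum_y\Pr(y\mid\beta,m)\,V_{h+1}(\beta^{m,y})\Big\}.\tag{1}$$
For a fixed pending set, $V_h$ is $H$-Lipschitz in $\ell_1$. If $d=1$, maximizing $\rho_h$ alone is optimal.

Thus delay 1 is solvable exactly in polynomial time, and the condition $d\ge2$ in §III is necessary.

### IV.B Sharing Samples between Communication Actions

Fix a step $h$, a belief $\beta$ with pending set $P$, and a window length $L$. Let $h'=\min(h+L,H+1)$. Let $\mathbb P_\beta$ be the joint law of $s_h$, the values of $P$, and all later states and observations. No decision affects this law. If $\beta^\circ$ is the uniform belief with pending set $P$, then
$$\mathbb P_\beta\le N^{d+1}\,\mathbb P_{\beta^\circ}.\tag{2}$$

A *skeleton* at step $\tau\in[h,h']$ is a sequence $v=(y_h,\dots,y_{\tau-1})$ of outcomes. It determines the pending sets $P_t$ and released sets $J_t$, but omits the communication actions. A *label* $x$ lists the recent actions $m_t$, for $\max(h,\tau-d+1)\le t<\tau$. We use three events:

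- $Y(v)$: the items revealed in $v$ have the recorded values;
- $E_t(v,m)$: action $m$, applied to the items of $P_t$, releases exactly $J_t$;
- $E(v,x)=Y(v)\cap\bigcap_tE_t(v,m_t)$, where $t$ ranges over the steps of the label.

We keep only skeletons with $\mathbb P_{\beta^\circ}(Y(v))>0$. Let $\beta[v,x]$ be the law of $s_\tau$ and the values of $P_\tau$ under $\mathbb P_\beta(\cdot\mid E(v,x))$. Define the weight
$$w(v,x)=\frac{\mathbb P_\beta(E(v,x))}{\mathbb P_{\beta^\circ}(Y(v))}\le N^{d+1}.$$
To sample a child $v'\sim\nu_v$, choose $J\subseteq P_\tau$ uniformly and draw the newly revealed values from $\mathbb P_{\beta^\circ}(\cdot\mid Y(v))$. The kernel $\nu_v$ involves neither the law in $\beta$ nor any communication action.

**Lemma IV.2 (Reweighting).** After any positive-probability history with skeleton $v$ and label $x$, the belief is $\beta[v,x]$. Consider the problem with payoffs $\rho_h,\dots,\rho_{h'-1}$ and a terminal payoff $U(v,x)$. Its optimal value is $W$ at the root, where $W=wU$ at step $h'$ and
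$$W(v,x)=\max_m\Big\{w(v,x)\,\rho_\tau(\beta[v,x],m)+\mathbb E_{v'\sim\nu_v}\big[\theta(v',x,m)\,W(v',x')\big]\Big\}.\tag{3}$$
Here $x'$ is the label that follows $x$ and $m$, and $\theta\in[0,2^{nd}]$ is an explicit factor given in the proof. The first term is read as zero when $w(v,x)=0$.

The next lemma lets us use the same terminal payoffs for every $\beta$.

**Lemma IV.3 (Forgetting).** There is a universal $C$ with the following property. Under Assumption II.1, let $\eta\in(0,1/2)$, $L\ge d+C\gamma^{-4}\log(N/\eta)$ and $h+L\le H$. Then every communication strategy started from $\beta$ satisfies
$$\mathbb E\,\|\beta[v,x]-\beta^\circ[v,x]\|_1\le2\eta$$
at step $h+L$.

### IV.C The Planner

In (3), communication actions index the coordinates of a vector and do not create branches. The dimension of that vector enters the next lemma only through its logarithm.

**Lemma IV.4 (Multilevel evaluation).** Consider a finite tree of depth at most $L$. Each node carries a vector $f(v)$ with $\|f(v)\|_\infty\le R$, and at inner nodes
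$$f(v)=F_v\big(\mathbb E_{v'\sim\nu_v}\,G_{v'}f(v')\big).$$
Suppose that, in the maximum norm, each $F_v$ is 1-Lipschitz and each $G_{v'}$ is a linear map of norm at most $\Lambda$ into a space of dimension at most $D$. Let $\Lambda\ge1$, $D\ge3$ and $0<\eta\le R$.

Then $f(\mathrm{root})$ can be estimated with root-mean-square error at most $\eta$ from a random tree of
$$(\Lambda\log D)^{O(L)}(R/\eta)^5$$
nodes. This tree is drawn using only the kernels $\nu_v$. The estimate uses only $F$ and $G$ at its nodes and $f$ at its leaves.

**Algorithm 1.** Set $\eta=\epsilon/(8H^3)$ and take the least $L$ allowed by the lower bound on $L$ in Lemma IV.3. Let $\hat V_h=0$ for $h>H$.

1. For $h=H,\dots,1$ and each pending set $P$, draw $\Theta(Hnd\log N)$ independent trees of skeletons as in Lemma IV.4, with accuracy $\eta/2$.
2. For each sampled leaf $v$ and each label $x$, store $U(v,x)=\hat V_{h+L}(\beta^\circ[v,x])$. Store zero if $h+L>H$ or the belief is undefined.
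3. Define $\hat V_h(\beta)$ as follows. Estimate the root of (3) on each stored tree, take the median, round to a multiple of $\eta$, and clip to $[-H,H]$.
4. During execution, track the exact belief and choose $m_h$ by (1) with $\hat V_{h+1}$ in place of $V_{h+1}$. Each agent maximizes her own conditional expected reward.

**Theorem IV.5 (Planning).** Let $\epsilon\in(0,1]$ and $d\le\log N$. For every instance of §II.A satisfying Assumption II.1, Algorithm 1 is a planner with running time
$$(N/\epsilon)^{O(\gamma^{-4}(nd+\log\log4M))}.$$

**Corollary IV.6.** Fix $n\ge2$, a rational $\gamma\in(0,1)$ and $\epsilon=1$. Under rETH, planning with an admissible delay and arbitrary menus takes time $N^{\Theta(d+\log\log N)}$. With plain menus and fixed $d$, it takes polynomial time unconditionally.

The corollary follows from Theorems III.4 and IV.5, using $M\le N$ and adding idle agents to the hard instances.

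## V. Concluding Remarks

For the uncontrolled model of [1] with fixed $n$ and $\gamma$, the $\log N$ in the planning exponent can be lowered to $\log\log N$. Under rETH it can be lowered no further, and the linear dependence on the delay is necessary up to $d=\log N$.

We have not matched the dependence on the number of agents. For plain menus and $d=2$, the exponent lies between $\Omega(\log n)$ and $O(n)$. Our upper bound also assumes a known model, and whether learning can achieve the same running time remains open.

## References

[1] X. Liu, H. You, K. Zhang. Principled learning-to-communicate with quasi-classical information structures. arXiv:2603.03664, 2026.

[2] N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[3] D. Pynadath, M. Tambe. The communicative multiagent team decision problem: Analyzing teamwork theories and models. *JAIR*, 2002.

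[4] C. Goldman, S. Zilberstein. Decentralized control of cooperative systems: Categorization and complexity analysis. *JAIR*, 2004.

[5] M. Bedaywi, S. Emmons, N. Haghtalab, S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.

[6] X. Liu, K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.

[7] A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Trans. Automatic Control*, 2013.

[8] O. Dobson, V. Jog, C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

[9] C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.

[10] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.

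[11] A. Condon, J. Feigenbaum, C. Lund, P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 1997.

[12] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

[13] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[14] J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 1997.

[15] M. Broadie, P. Glasserman. A stochastic mesh method for pricing high-dimensional American options. *J. Comput. Finance*, 2004.

[16] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[17] L. Dümbgen, S. van de Geer, M. Veraar, J. Wellner. Nemirovski's inequalities revisited. *Amer. Math. Monthly*, 2010.

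# Appendices

## A. Deferred Details of §III

### A.1 Common Ingredients

Pad $\Phi$ to $kL$ variables and split them into $L$ blocks of size $k$. There are at most $3kL$ clauses. Constants in $O(\cdot)$ may depend on $\gamma$.

**Episodes.** Each instance concatenates independent copies of one episode, and the state is redrawn at the start of each copy. States are tuples whose unused fields hold default values. Each step has a target payoff, and $J^*$ is the sum of the targets. The *loss* of a step is its target minus its reward plus its cost.

For unsatisfiable $\Phi$, we fix a deterministic strategy and one copy, and condition on all randomness in earlier copies. We show that the expected loss in this copy is at least some $\delta$. Taking $\lceil3/\delta\rceil$ copies then gives the required gap. Randomized strategies are mixtures of deterministic ones.

**Leaks.** At each step $j$, a fresh coin sets $\lambda_j=s_j$ with probability $\gamma$ (a *leak*), and $\lambda_j=\bot$ otherwise. Two agents observe $\lambda_j$. The laws of $\lambda_j$ under state distributions $b,b'$ are at $\ell_1$-distance $\gamma\|b-b'\|_1$, so Assumptions II.1 and II.2 hold.

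**Triggers.** The two-agent instances have a *sensor*, who has no control choices, and an *actor*, who has no communication choices. Rewards are therefore additive. All costs are 0 and all targets are 1.

At step $j\in[L]$, the sensor's observation contains a uniform binary *key* $\xi_j$. Her communication actions are nonzero vectors $x$ of the same length, called *names*. Action $x$ releases her current observation exactly when $\langle x,\xi_j\rangle=1$. Nothing else is ever released early.

In either case the actor learns $\langle x,\xi_j\rangle$. Given silence, $\xi_j$ is uniform on the hyperplane $x^\perp$. On that hyperplane, $\langle x',\xi_j\rangle$ is unbiased for every other name $x'$.

### A.2 Proof of Lemma III.2

**Part I: Arithmetization.** Let $\mathbb F$ be the field with $16^k$ elements. Identify a subset $B\subset\mathbb F$ of size $2^k$ with $\{0,1\}^k$.

Represent each literal of block $j$ by the polynomial in $X_j$ of degree less than $2^k$ that equals its truth value on $B$. Represent each clause by $1-\prod(1-\text{literal})$. Draw independent uniform polynomials $\omega_1,\dots,\omega_L$ of degree less than $2^k$, to be used in all copies. Let $\Psi(X_1,\dots,X_L)$ be the product of all clause polynomials and all $\omega_j(X_j)$. Its degree in each variable is at most $(3k+1)(2^k-1)<8^k$.

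Set $Z=\sum_{z\in B^L}\Psi(z)$. If $\Phi$ is unsatisfiable, then $Z=0$. Otherwise $Z$ is a nonzero multilinear form in the $L$ independent uniform vectors $\omega_j|_B$. Substituting one such vector leaves a nonzero form with probability at least $1-1/|\mathbb F|$. Hence $\Pr(Z\ne0)\ge2^{-L}$.

The product $\Psi$ has at most $4kL$ factors. Group them as $\Psi=\Psi_1\cdots\Psi_G$, with $G=4k^2$ and at most $\lceil L/k\rceil\le2L/k$ factors per group. Each $\Psi_g$ depends on a set $I_g$ of at most $6L/k$ coordinates, which occupy at most $24L$ bits.

Let $t=64^k$. The names are the vectors of weight $t/2$ in $\{0,1\}^t$. Let $q_x$ be the polynomial of degree less than $8^k$ whose coefficients are given by the first $4k8^k$ bits of $x$. Since $4k8^k\le t/2$, every such polynomial has a name.

**Part II: The episode.** The steps are $j=2-d,\dots,L+1$. Symbols with an index outside $[L]$ are omitted below.

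- *Randomness.* The group $g\in[G]$, challenges $r_1,\dots,r_L\in\mathbb F$ and keys $\xi_1,\dots,\xi_L\in\{0,1\}^t$ are independent and uniform. The group is drawn at the start. Step $j$ draws $\xi_j$ and $r_{j+d-1}$.
- *State.* It holds $g$, the challenges with index in $I_g$ drawn so far, the challenges $r_{j-1},\dots,r_{j+d-1}$, and the keys $\xi_{j-1},\xi_j$. This is an uncontrolled Markov chain.
- *Observations.* Both agents see the leak symbol at every step. The sensor also sees $(\xi_j,r_{j+d-1})$. By step $j$, baseline sharing has thus delivered $r_{<j}$ and $\xi_{\le j-d}$.
- *Actions.* At step $j\ge1$, the actor reports a name $x$ and a bit $b$ for each $i\in\{j-1,j\}\cap[L]$. At step $L+1$ she also reports $y\in\mathbb F^G$.
- *Rewards.* Steps $j\le0$ pay 1. A later step pays 1 if each report $(x,b)$ for $i$ satisfies $b=\langle x,\xi_i\rangle$ and the test below passes. Otherwise it pays 0.

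Let $q$ and $q'$ be the polynomials named in the reports for $j-1$ and $j$. The tests are
$$\begin{aligned}
j=1:&\quad \textstyle\sum_{z\in B}q'(z)\ne0,\\
2\le j\le L:&\quad \textstyle\sum_{z\in B}q'(z)=q(r_{j-1}),\\
j=L+1:&\quad y_1\cdots y_G=q(r_L)\ \text{ and }\ y_g=\Psi_g(r).
\end{aligned}$$
Each test is a function of the current state and action. There are at most $G\,2^{24L+4k(d+1)+2t}=2^{O(L)}$ states. The observation and action sets also have size $2^{O(L)}$, and $M\le2^t$.

**Part III: Completeness.** Define
$$f_j(X)=\sum_{z\in B^{L-j}}\Psi(r_1,\dots,r_{j-1},X,z).$$
Then $\sum_Bf_1=Z$, $\sum_Bf_{j+1}=f_j(r_j)$ and $f_L(r_L)=\Psi(r)$.

The common information at step $j$ determines $f_j$, so the team can use a name of $f_j$ as its trigger. The actor reports the names that were used, their parities, and finally $y=(\Psi_1(r),\dots,\Psi_G(r))$. If $Z\ne0$, every step pays 1.

**Part IV: Soundness.** Let $Z=0$, and write $x_j$ for the name used at step $j$. Say that the actor *lies* if she reports a name other than $x_i$ for some $i$.

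*Claim.* Suppose the following hold under some probability law.

1. Each $r_j$ is uniform given $(r_{<j},x_{\le j})$.
2. Conditioned on a lie at step $j$, that step pays 0 with probability at least $1/2$.
3. The group $g$ is uniform and independent of the challenges, names and actions taken together.

Then the expected number $\mu$ of steps paying 0 is at least $2^{-L}/(G+2)$.

To prove the claim, let $p$ be the probability that the actor ever lies. Property 2 gives $\mu\ge p/2$.

Distinct polynomials of degree less than $8^k$ agree on at most half of $\mathbb F$. By property 1, with probability at least $2^{-L}$ we have, for all $j$,
$$q_{x_j}\ne f_j\ \Longrightarrow\ q_{x_j}(r_j)\ne f_j(r_j).$$
Suppose this holds, the actor never lies, and tests $1,\dots,L$ pass. Test 1 and $Z=0$ give $q_{x_1}\ne f_1$. If $q_{x_j}\ne f_j$, then test $j+1$ gives $\sum_Bq_{x_{j+1}}\ne\sum_Bf_{j+1}$. By induction, $q_{x_L}(r_L)\ne\Psi(r)$.

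Hence either the product of the entries of $y$ differs from $q_{x_L}(r_L)$, or some entry of $y$ is wrong. The last test then fails for at least one value of $g$. Property 3 gives $\mu\ge(2^{-L}-p)/G$. Combining the two bounds yields $(G+2)\mu\ge2^{-L}$, which proves the claim.

We now find a law with these properties. Let $x_j$ be the name that the strategy would use if this copy had no leaks and no early releases. Since $d\ge2$, it is a function of $(r_{<j},\xi_{\le j-2})$. Let $\mathcal E$ be the event that there is no leak and $\langle x_j,\xi_j\rangle=0$ for all $j$. On $\mathcal E$ these are the names actually used, and
$$\Pr(\mathcal E)=(1-\gamma)^{L+d}\,2^{-L}.$$

Conditioned on $\mathcal E$, the variables can be generated in the order $\xi_1,r_1,\dots,\xi_L,r_L,g$, with $\xi_j$ uniform on $x_j^\perp$ and the others uniform on their ranges. Indeed, this procedure gives equal probability to every tuple allowed by $\mathcal E$.

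On $\mathcal E$, the action at step $j$ is also a function of $(r_{<j},\xi_{\le j-2})$. This gives properties 1 and 3. Given those variables, $\xi_{j-1}$ and $\xi_j$ are uniform on $x_{j-1}^\perp$ and $x_j^\perp$, which gives property 2. We may therefore take
$$\delta=\frac{(1-\gamma)^{L+d}\,4^{-L}}{G+2}=2^{-O(L)}.$$
The horizon is then $2^{O(L)}$. ∎

### A.3 Proof of Lemma III.3

The episode has steps $1,\dots,L+1$.

- *Keys and names.* Keys have $k+1$ bits. An assignment $z\in\{0,1\}^k$ to a block has name $(1,z)$.
- *State.* It holds a uniform clause $g$ drawn at the start, the current key, and the keys drawn so far for the at most three blocks that meet $g$.
- *Observations.* Both agents see the leak symbol. The sensor also sees $\xi_j$, and the actor sees $g$ at step $L+1$.
- *Rewards.* The first $L$ steps pay 1. At the last step the actor reports $(j,x,b)$. She earns 1 if $x$ names an assignment to block $j$ that satisfies a literal of $g$, and $b=\langle x,\xi_j\rangle$. Otherwise she earns 0.

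If $\Phi$ is satisfiable, the team uses the blocks of a satisfying assignment as triggers, and every step pays 1.

Suppose $\Phi$ is unsatisfiable. Since $L<d$, baseline sharing reveals nothing from this copy before it ends. The names $x_1,\dots,x_L$ used in the absence of leaks and releases are therefore constants. The event $\mathcal E$ of no leak and no release has probability $(1-\gamma)^{L+1}2^{-L}$.

Given $\mathcal E$, the clause and the keys are independent, $g$ is uniform, and $\xi_j$ is uniform on $x_j^\perp$. With probability at least $1/(3kL)$, the assignment named by $x_1,\dots,x_L$ violates $g$. To earn anything, the actor must then report a name $x\ne x_j$, and her bit is wrong with probability $1/2$.

We may take $\delta=(1-\gamma)^{L+1}2^{-L}/(6kL)$. Since $L\le k$, the horizon and all other parameters are $2^{O(k)}$. ∎

### A.4 Proof of Lemma III.5

Use the states, actor and rewards of §A.2 with $d=2$. Replace the sensor by $t$ agents who each see one bit of $\xi_j$, and one agent who sees $r_{j+1}$ and the leak symbol. Any remaining agents see constants.

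Menus are plain, and each released item costs $\alpha=(1-\gamma)/(4n)$. At most $2n$ items are pending, so costs lie in $[0,1]$. The target is $1-\alpha t/2$ at steps $j\in[L]$ and 1 at the other two steps.

Call a step $j\in[L]$ *regular* if it releases exactly $t/2$ bits of $\xi_j$ and nothing else. The released positions define the name $x_j$. Call the other two steps regular if they release nothing. The strategy of Part III can be carried out with regular steps, and it meets every target when $Z\ne0$.

Now let $Z=0$. Whether a step is regular is determined by the common information before sharing. Given that information, an irregular step has expected loss at least $\alpha$:

- If it releases more items than a regular step, the extra cost is at least $\alpha$.
- Otherwise $j\in[L]$ and fewer than $t/2$ bits of $\xi_j$ are released. Unless step $j$ leaks, every name contains a position of $\xi_j$ that the actor has not seen. The expected reward is then at most $1-(1-\gamma)/2\le1-\alpha t/2-\alpha$.

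A regular step has loss 0 or 1. The expected loss of the copy is therefore at least
$$\alpha\Pr(\text{some step is irregular or pays }0).$$

Modify the strategy so that, from its first irregular step onward, it makes fixed regular choices. The displayed probability is at least the probability that the modified strategy has a step paying 0.

For the modified strategy, condition on the absence of leaks. The name $x_j$ depends only on $(r_{<j},\xi_{<j})$. The action at step $j$ depends only on $r_{<j}$, $\xi_{\le j-2}$, and the released bits of $\xi_{j-1}$ and $\xi_j$. Given these, the unreleased bits are uniform. All names have the same weight, so any false name contains an unreleased position.

The three properties of the claim thus hold. At most $L+1$ steps can pay 0, so we may take
$$\delta=\frac{\alpha(1-\gamma)^{L+2}\,2^{-L}}{(G+2)(L+1)}=2^{-O(L)}.$$
Finally, $M\le4^n=2^{O(L)}$. ∎

### A.5 Proofs of Theorems III.4 and III.6

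Suppose a planner takes time $T$ on instances of size $N$ that encode $\Phi$. Generate $8N$ independent instances and run the planner on each. Estimate each resulting value to within $1/2$ by $\mathrm{poly}(N)$ simulations, with total failure probability at most $1/10$. Accept if some estimate exceeds $J^*-2$.

An unsatisfiable formula is accepted with probability at most $1/10$. A satisfiable one is rejected with probability at most $e^{-16/3}+1/10$. Satisfiability is thus decided in time $\mathrm{poly}(N)\,T$.

**Theorem III.4(a).** Put $N=2^\ell$, $d=d(N)$ and $\psi(\ell)=\ell(d+\log\ell)$. For large $\ell$ there are two cases.

- If $d\le\log\ell$, apply Lemma III.2 with $L=\lfloor\ell/C_1\rfloor$ and $k=\lfloor(\log L)/6\rfloor$.
- If $d>\log\ell$, apply Lemma III.3 with $k=\lfloor\ell/C_1\rfloor$ and $L=\min(d-1,k)$. Since $d\le\ell$, we have $L=\Omega(d)$.

In both cases $kL\ge c_1\psi(\ell)$, where $c_1>0$ depends only on $\gamma$.

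Given a formula with $u$ variables, choose the least $\ell$ with $c_1\psi(\ell)\ge u$. Admissibility gives $\psi(\ell)\le2\psi(\ell-1)\le2u/c_1$ for large $u$. In particular, $\ell=o(u)$. A planner with time $O(2^{c\psi(\ell)})$ would decide satisfiability in time $2^{2cu/c_1+o(u)}$. This contradicts rETH when $c<c_0c_1/2$.

**Theorem III.4(b).** Apply Lemma III.2 with $k=\lfloor(\log\log M)/6\rfloor$, $L=\lceil u/k\rceil$ and $N=2^{C_1L}$. Its hypotheses hold for large $u$. The total time is $2^{O(u/k)+O(cu)}$, which contradicts rETH for large $M$ and small $c$.

**Theorem III.6.** For fixed $n$, repeat the last argument with Lemma III.5 and $k=\lfloor\log(n-2)/6\rfloor$. For growing $n$, put $N=2^\ell$ and $n=L=\lfloor\ell/C_1\rfloor$, with the same formula for $k$. Then $kL=\Omega(\ell\log\ell)$, and the argument for Theorem III.4(a) applies with $\psi(\ell)=\ell\log\ell$. ∎

## B. Deferred Details of §IV

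### B.1 Proof of Lemma IV.1

Control actions affect neither states nor information. By additivity, each agent should therefore maximize the conditional expectation of her own summand.

Communication actions are functions of the common information. Conditioning on that information thus amounts to conditioning on the revealed values and on the events that the recorded actions released the recorded sets. This does not depend on the strategy. The belief is consequently a controlled Markov process with payoff $\rho_h$, which gives (1), as in [7].

The value of a fixed continuation strategy is linear in $\beta$, with coefficients in $[-H,H]$. A maximum of such functions is $H$-Lipschitz.

If $d=1$, every outcome reveals all of $o_h$. The law of the next belief then does not depend on $m$. ∎

### B.2 Proof of Lemma IV.2

A history with skeleton $v$ corresponds to the event $Y(v)\cap\bigcap_{t=h}^{\tau-1}E_t(v,m_t)$. For $t\le\tau-d$, every item of $P_t$ is revealed in $v$, so $Y(v)$ decides $E_t(v,m_t)$. If the history has positive probability, its event therefore equals $E(v,x)$. This proves the first statement.

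The label $x'$ is obtained by appending $m$ to $x$ and dropping the entry for step $\tau-d+1$, if there is one. The event attached to that entry is decided by $Y(v')$. Set $\theta(v',x,m)=0$ if that event fails, and $\theta(v',x,m)=2^{|P_\tau|}$ otherwise. By definition,
$$\nu_v(v')=2^{-|P_\tau|}\,\frac{\mathbb P_{\beta^\circ}(Y(v'))}{\mathbb P_{\beta^\circ}(Y(v))}.$$
It follows that
$$\nu_v(v')\,\theta(v',x,m)\,w(v',x')=\frac{\mathbb P_\beta\big(E(v,x)\cap Y(v')\cap E_\tau(v',m)\big)}{\mathbb P_{\beta^\circ}(Y(v))}.$$
The right side is zero if $w(v,x)=0$. Otherwise it is $w(v,x)$ times the probability of moving from $(v,x)$ to $v'$ under $m$. Multiplying the Bellman equation of the truncated problem by $w(v,x)$ gives (3). At the root, $w=1$. ∎

### B.3 Proof of Lemma IV.3

We use the following form of filter stability [2, Theorems 1.3 and 4.1].

> In a hidden Markov model with $\gamma$-observable emissions, start one Bayes filter from the true law of the current state and another from the uniform law. After at least $C\gamma^{-4}\log(|\mathcal S|/\eta)$ further observations, their expected $\ell_1$-distance is at most $\eta$.

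Let $\tau=h+L-d$. Let $\chi$ consist of the values of $P$ and the observations $o_{h+1},\dots,o_\tau$. All of $\chi$ is revealed by step $h+L$. Let $b$ and $b^\circ$ be the laws of $s_\tau$ given $\chi$ under $\mathbb P_\beta$ and $\mathbb P_{\beta^\circ}$.

Under $\mathbb P_{\beta^\circ}$, the state $s_h$ is uniform given the values of $P$. Applying filter stability conditionally on those values gives $\mathbb E\|b-b^\circ\|_1\le\eta$.

Fix $\chi$. The strategy defines a Markov kernel from $s_\tau$ to the pair $(\zeta,\omega)$, where $\zeta$ is the common history at step $h+L$ and $\omega$ consists of the state and pending values at that step. This kernel is the same under both laws. The images $\pi,\pi^\circ$ of $b,b^\circ$ therefore satisfy $\|\pi-\pi^\circ\|_1\le\|b-b^\circ\|_1$.

By Lemma IV.2, their conditional laws given $\zeta$ are $\beta[v,x]$ and $\beta^\circ[v,x]$. By (2), the latter is defined whenever the former is. Finally,
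$$\sum_\zeta\pi(\zeta)\,\|\pi(\cdot\mid\zeta)-\pi^\circ(\cdot\mid\zeta)\|_1
\le\|\pi-\pi^\circ\|_1+\sum_\zeta|\pi(\zeta)-\pi^\circ(\zeta)|
\le2\|\pi-\pi^\circ\|_1.$$
Averaging over $\chi$ completes the proof. ∎

### B.4 Proof of Lemma IV.4

For a random vector $X$, write $\|X\|_*=(\mathbb E\|X\|_\infty^2)^{1/2}$. Nemirovski's inequality [17] states that independent centered vectors in $\mathbb R^D$, with $D\ge3$, satisfy
$$\Big\|\sum_iX_i\Big\|_*^2\le2e\ln D\,\sum_i\|X_i\|_*^2.$$
So the mean of $q$ independent copies of any $X$ is within $\sigma\|X\|_*/\sqrt q$ of $\mathbb EX$ in this norm, where $\sigma=2\sqrt{2e\ln D}$.

Set $\hat f_{-1}=0$. For $k\ge0$, set $\hat f_k(v)=f(v)$ at leaves. At inner nodes set
$$\hat f_k(v)=F_v\Big(\sum_{l=0}^k\Delta_l\Big),$$
where $\Delta_l$ is the mean of $16^{k-l}$ independent copies of
$$G_{v'}\big(\hat f_l(v')-\hat f_{l-1}(v')\big),\qquad v'\sim\nu_v.$$
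Every recursive call uses fresh randomness. The tree of calls depends only on the kernels.

Let $K=\Lambda(1+6\sigma)$. We show by induction on the height $j$ of $v$ that
$$\|\hat f_k(v)-f(v)\|_*\le RK^j2^{-k}\qquad(k\ge-1).$$
This is clear for leaves and for $k=-1$.

Otherwise, $\mathbb E\sum_l\Delta_l$ telescopes to $\mathbb E\,G_{v'}\hat f_k(v')$, which is within $\Lambda RK^{j-1}2^{-k}$ of $\mathbb E\,G_{v'}f(v')$. Each summand of $\Delta_l$ has norm at most $3\Lambda RK^{j-1}2^{-l}$. The deviation of $\sum_l\Delta_l$ from its mean is therefore at most
$$\sum_{l=0}^k3\sigma\Lambda RK^{j-1}\,2^{-l}\,4^{-(k-l)}\le6\sigma\Lambda RK^{j-1}2^{-k}.$$
Since $F_v$ is 1-Lipschitz, adding the two errors completes the induction.

The number of calls is at most $4^j32^k$, because
$$1+\sum_{l=0}^k16^{k-l}\,4^{j-1}\big(32^l+32^{l-1}\big)\le4^j32^k.$$
Taking $k=\lceil\log(RK^L/\eta)\rceil$ proves the lemma. ∎

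### B.5 Proof of Theorem IV.5

**Part I: The estimates.** Recursion (3) has the form required by Lemma IV.4, with $f(v)=W(v,\cdot)$. The map $G_{v'}$ produces the vector with coordinates $\theta(v',x,m)W(v',x')$, indexed by $(x,m)$. The map $F_v$ adds the payoff terms and maximizes over $m$. We may take
$$\Lambda=2^{nd},\qquad D=\max(3,M^d),\qquad R=2HN^{d+1}.$$

Let $\mathcal B_h$ contain the beliefs at step $h$ that are reachable from the initial belief, together with all beliefs $\beta^\circ[v,x]$ at the ends of windows starting at step $h-L$. Each is specified by a starting point and at most $H$ actions and outcomes. Hence $\log|\mathcal B_h|=O(Hnd\log N)$.

Condition on the trees drawn for steps after $h$. This fixes the function $U$ on all leaves, whether or not they are sampled. For a fixed $\beta$, each tree estimates the root of (3) to within $\eta$ with probability at least $3/4$.

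By Hoeffding's inequality and a union bound, with probability at least $9/10$ the medians are accurate to $\eta$ for all $h$ and all $\beta\in\mathcal B_h$. Assume this from now on.

**Part II: Near-optimality.** Let $e_h=\max_{\beta\in\mathcal B_h}|\hat V_h(\beta)-V_h(\beta)|$, with $e_h=0$ for $h>H$.

With terminal payoff $V_{h+L}(\beta[v,x])$, the truncated problem has value $V_h(\beta)$. By Lemmas IV.1 and IV.3, replacing this payoff by $U$ changes the value of every strategy by at most $2H\eta+e_{h+L}$. If $h+L>H$, both terminal payoffs are zero.

Estimation and rounding add at most $2\eta$, and clipping cannot increase the error. Thus
$$e_h\le e_{h+L}+2H\eta+2\eta,$$
and so $e_h\le4H^2\eta$.

At each step, the chosen communication action is within $2e_{h+1}$ of the maximum in (1). Summing over steps, the strategy loses at most $8H^3\eta=\epsilon$.

**Part III: Running time.** Since $d\le\log N$, we have $L=O(\gamma^{-4}\log(N/\epsilon))$. The number of nodes in each tree is at most
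$$(2^{nd}\log D)^{O(L)}(2R/\eta)^5=(N/\epsilon)^{O(\gamma^{-4}(nd+\log\log4M))}.$$

At each node, the weights, beliefs, payoffs and sampling probabilities are computed by a forward recursion over the state and the pending values. This takes $(2^nN)^{O(d)}$ arithmetic operations for all labels together.

An evaluation of $\hat V_h$ reads stored terminal payoffs and makes no further call to $\hat V_{h+L}$. Building the tables needs one evaluation per sampled leaf and label. Each decision needs at most $M2^{nd}N^d$ evaluations.

Stored values are rounded, so all rational numbers have bit length polynomial in the quantities above. The sampling can be implemented with total error probability at most $1/10$ at polynomial overhead. Construction and execution therefore both meet the stated bound, and the planner succeeds with probability at least $2/3$. ∎
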